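# DISTANCE-INDEPENDENT SHORTEST PATH RELAXATIONS OF THE TRAVELING SALESMAN PROBLEM: A THRESHOLD AT HALF THE HELD-KARP BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The n-path relaxation bounds the length of an optimal tour by a shortest path computation with vertex penalties. It can be strengthened by adding states to the dynamic program. We consider all relaxations of this kind whose network is fixed before the distances are known, and ask what fraction of the Held-Karp bound they guarantee under the triangle inequality. It is shown that $n^{O(\log n)}$ states suffice to guarantee one half, while any larger constant requires $2^{n^{\Omega(1)}}$ states. For $\log n\le\rho\le n$, the least number of states that guarantees the fraction $1/\rho$ is $n^{\Theta(\log n/\log\rho)}$. In particular, every such relaxation of polynomial size can be wrong by a factor $n^{\Omega(1)}$. The lower bounds make no assumption on what a state records, and they hold for points on a line.

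## INTRODUCTION

Two classical lower bounds for the traveling salesman problem (TSP) use vertex penalties. Held and Karp [8] apply the penalties to 1-trees and 1-arborescences. Houck, Picard, Queyranne and Vemuganti [9] apply them to n-paths, which are closed paths with the right number of arcs. They also tighten their relaxation by excluding oscillations $i,j,i$, and in their experiments the tightened bound is about as good as that of Held and Karp. Later refinements let the dynamic program record more about the path. Examples are state-space relaxation [4], the elimination of longer cycles [11] and ng-routes [3]. This raises the question of how many states are needed, however cleverly they are used, before a shortest path bound can compete with the Held-Karp bound on every instance.

The closest results known to us are the following. Fiorini and Pashkovich [7] prove that a network whose paths describe the tour polytope exactly has exponential size. Their model has neither penalties nor approximation. Penalties change the problem: the assignment polytope also needs exponential size in their model, yet plain n-paths with penalties already dominate the assignment bound [9]. You [15] analyzes ng-routes. He gives instances on which they need exponentially many states to approach the bound from elementary routes. He also obtains a factor of three for symmetric distances by fitting the memory sets to a minimum spanning tree of the instance. Those results concern one particular kind of state. We treat states of every kind, under the restriction that the network does not depend on the distances.

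Section 2 defines the relaxations and reduces their worst case to single cuts. Section 3 constructs a relaxation with $n^{O(\log n)}$ states which always gives half the Held-Karp bound (Theorem 1). Sections 4 to 6 study the optimal penalties of an arbitrary relaxation that is not too large. Section 7 deduces that $2^{n^\gamma}$ states, for an absolute constant $\gamma>0$, cannot guarantee $1/2+n^{-\gamma}$ (Theorem 2). Section 8 shows that the fraction $1/\rho$ requires $n^{\Omega(\log n/\log(\rho\log n))}$ states (Theorem 3). Section 9 extends the lower bounds to networks built from nearest neighbor lists and says what is not covered.

## 2. SHORTEST PATH RELAXATIONS AND THEIR GUARANTEE

The vertices are $0,1,\dots,n$, and the elements of $V=\{1,\dots,n\}$ are called *letters*. A word $w=w_1\cdots w_n$ stands for the closed path $0,w_1,\dots,w_n,0$, of length $d(w)$. These are the n-paths of [9], with $n$ shifted by one and loops permitted. A word is *elementary* if its letters are distinct, and a *tour* is an elementary word of length $n$. A *factor* is a string of consecutive letters of a word. A set used as a word is written in increasing order.

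Distances are nonnegative, satisfy $d_{ii}=0$ and the triangle inequality, and need not be symmetric. For $\pi\in\mathbb R^V$, $\pi(A)$ is the sum over a set $A$, and $\pi(w)$ is the sum over a word, with multiplicities. We write $\|\pi\|_A=\sum_{v\in A}|\pi(v)|$ and $\pi^+$ for the positive part of $\pi$. Logarithms have base 2.

A *network* is a finite directed graph with a source and a sink, in which each arc carries one letter or none. It *accepts* the words spelled by its walks from source to sink. It is a *relaxation* if all accepted words have length $n$ and all tours are accepted. Its *size* is its number of nodes.

Nodes on no accepting walk are discarded. Each node then determines the number of letters read before it, so the size exceeds $n$. Recording the last letter multiplies the size by at most $n+1$ and makes the minimization of $d(w)-\pi(w)$ an ordinary shortest path problem. The time-expanded network of [9,13], with or without cycle elimination, is a relaxation in this sense.

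Let $a_v(w)$ be the number of occurrences of $v$ in $w$. With $w$ ranging over accepted words, the bound given by the optimal penalties is, by duality,

$$z(d)=\max_\pi\min_w\,[\,d(w)-\pi(w)+\pi(V)\,]=\min\Big\{\sum_w\lambda_wd(w):\ \sum_w\lambda_wa_v(w)=1\ \ (v\in V),\ \lambda\ge0\Big\}.$$

The Held-Karp bound $z_{HK}(d)$ is the least cost of a nonnegative circulation which sends at least one unit into every nonempty $C\subseteq V$. Under the triangle inequality this agrees with the usual definition [14]. The *guarantee* of a relaxation is the largest $\theta$ such that $z(d)\ge\theta z_{HK}(d)$ for all $d$.

Let $\nu_C(w)$ be the number of times the path $w$ enters $C$.

**Lemma 1.** The guarantee $\theta$ is the minimum of $\sum_w\lambda_w\nu_C(w)$ over nonempty $C\subseteq V$ and feasible $\lambda$. In particular $\theta\le1$, and for each nonempty $C$ there are penalties $\pi^C$ with

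$$\pi^C(w)-\pi^C(V)\le\nu_C(w)-\theta\qquad\text{for all accepted }w.\tag{2.1}$$

Proof: Let $\theta'$ be the minimum. A feasible $\lambda$ gives a circulation of the same cost which sends at least $\theta'$ into every $C$. Hence $z\ge\theta'z_{HK}$.

Conversely, place $C$ at the point 1 of the real line and all other vertices at 0. Then $d(w)=2\nu_C(w)$, and both $z_{HK}$ and the optimal tour length equal 2. Taking the minimizing $C$ gives $\theta\le\theta'$. Half the optimal penalties for the instance belonging to $C$ satisfy (2.1). ∎

Thus the worst case occurs for two clusters on a line, where the Held-Karp bound is exact. Our negative results therefore also hold relative to the optimal tour.

## 3. A RELAXATION WHICH GUARANTEES ONE HALF

A set $C$ must be entered often if one of its vertices can be visited only a few times per entry. For one visit per entry this is the hub argument of [15, Theorem 3]. We arrange that the smallest letter of $C$ has this property, for all $C$ at once.

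Fix an integer $b$ with $1\le b\le n$. Let $\mathcal W_0$ contain only the empty word. Let $\mathcal W_e$ consist of the words $g_0s_1g_1\cdots s_pg_p$, $p\ge0$, such that

(i) the *spine* $s_1\cdots s_p$ is a concatenation of at most $2b$ strictly monotone runs of letters;

(ii) each *gap* $g_i$ belongs to $\mathcal W_{e-1}$, and its letters are larger than the spine letters adjacent to it.

**Lemma 2.** Every elementary word of length less than $(b+1)^e$ belongs to $\mathcal W_e$. In every factor of a word of $\mathcal W_e$, the smallest letter occurs at most $2b$ times.

Proof: Both statements are proved by induction on $e$. In a nonempty elementary word, mark between 1 and $b$ positions so that the unmarked pieces are shorter than $(b+1)^{e-1}$. Consider the following segments, each including its marked ends.

- In the segment up to the first mark, keep the successive minima seen from the right.
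- In the segment from the last mark on, keep the successive minima seen from the left.
- In a segment between consecutive marks, keep both kinds.

The kept letters form at most $1+2(b-1)+1=2b$ monotone runs. Every other letter exceeds the nearest kept letter on either side. The gaps contain no marks, so they belong to $\mathcal W_{e-1}$.

For the second statement, a factor inside one gap is covered by induction. In any other factor, each gap letter exceeds some spine letter of the factor. The smallest letter therefore occurs only on the spine, and at most once in each run. ∎

**Theorem 1.** For $1\le b\le n$ there is a relaxation of size $n^{O(\log n/\log(b+1))}$ with guarantee at least $1/(2b)$. In particular, size $n^{O(\log n)}$ suffices for the guarantee $1/2$.

Proof: A network for $\mathcal W_e$ records the previous spine letter, a guess of the next one, and the number and direction of the current run. For each of these $O(n^3)$ records it reads the gap in a copy of the network for $\mathcal W_{e-1}$, from which the arcs violating (ii) are deleted. Its size is $n^{O(e)}$.

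Take $e=\lceil\log(n+1)/\log(b+1)\rceil$ and add a counter which restricts the length to $n$. By Lemma 2 this is a relaxation, and $a_v(w)\le2b\,\nu_C(w)$ for $v=\min C$ and every accepted $w$. Every feasible $\lambda$ thus has $\sum_w\lambda_w\nu_C(w)\ge1/(2b)$, and Lemma 1 applies. ∎

## 4. NORMALIZED PENALTIES

The proof of Theorem 1 puts the whole penalty for $C$ on one letter. Removing that letter and repeating gives a long chain of sets, each with its penalty on the part that is removed next. We shall find a similar chain for an arbitrary relaxation (Lemma 6). Both lower bounds follow from it.

Put $\gamma=10^{-4}$. Through Lemma 7, $n$ is sufficiently large and we fix a relaxation of size $2^k$ and guarantee $\theta$, where $k\le n^\gamma$ and $\theta\ge n^{-\gamma}$. Note that $k\ge\log n$. Put

$$N=\lfloor n^{1/20}\rfloor,\quad m=\lfloor n^{1/500}\rfloor,\quad K=\lceil20k\log n\rceil,\quad D=K^2,\quad\Lambda=10D/\theta.$$

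Then $N\ge m^{25}$, $K\le m^{1/15}$ and $\Lambda\le m^{1/6}$. Only sets $C$ with $1\le|C|\le N$ are considered.

The first difficulty is that a network may verify linear equations in the numbers $a_v(w)$. The penalties can then contain huge multiples of these equations, which we must remove.

Fix an accepting walk for each tour. This assigns a node to each position of the tour: the source to position 0, the sink to position $n$, and otherwise the head of the arc carrying the letter just read. The letters read up to a position form its *prefix set*.

**Lemma 3.** The nodes can be split into at most $2^K$ *states*, with a state assigned to each position of each tour, and the penalties can be written as $\pi^C=\psi^C+r^C$, so that $\|r^C\|_2\le3N$ and

$$|\psi^C(u)-\psi^C(u')|\le\eta:=4k/n^3\tag{4.1}$$

for all $C$ whenever the prefix sets $u,u'$ occur with the same state.

Proof: Suppose $u,u'$ occur at the same node. Exchanging the remainders of the two tours gives two accepted words, each using every letter at most twice. By (2.1),

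$$|\pi^C(u)-\pi^C(u')|\le2N.\tag{4.2}$$

Let $\xi$ be uniform in $\{-1,1\}^V$ and let $u=\{v:\xi_v=1\}$. Let $q$ be the node after $u$ in the tour $u\,(V\setminus u)$. Put $\bar\xi_q=\mathbb E[\xi\mid q]$ and $Q=\mathbb E[\bar\xi_q\bar\xi_q^{\,T}]$. We use the inequality behind Chang's lemma (compare [10]). By Jensen's inequality,

$$\exp\|\bar\xi_q\|_2^2\le\mathbb E[\exp(\bar\xi_q\cdot\xi)\mid q]\le\exp(\|\bar\xi_q\|_2^2/2)/\Pr(q).$$

Hence $\|\bar\xi_q\|_2^2\le2\ln(1/\Pr(q))$, and $\operatorname{tr}Q\le2k$. The eigenvectors of $Q$ with eigenvalue above $1/2$ therefore span a space of dimension at most $4k$. Let $\psi^C$ be the orthogonal projection of $\pi^C$ on this space and let $r^C=\pi^C-\psi^C$. The matrix $I-Q$ is the mean conditional covariance of $\xi$, so it is positive semidefinite. By (4.2),

$$\tfrac12\|r^C\|_2^2\le(\pi^C)^T(I-Q)\pi^C=\mathbb E\operatorname{Var}(\pi^C\cdot\xi\mid q)\le4N^2.$$

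Thus $\|r^C\|_2\le3N$. It follows that $\psi^C$ varies by at most $2N+3N\sqrt n\le n$ over the prefix sets at one node.

Among the vectors $\psi^C$, choose a basis $\psi_1,\psi_2,\dots$ of their span with maximum volume (a barycentric spanner [2]). By Cramer's rule every $\psi^C$ has coefficients in $[-1,1]$ in this basis. Define the state of a position to be its node together with the integers $\lfloor n^3\psi_i(u)\rfloor$. There are at most $2^k(n^4+2)^{4k}\le2^K$ states, and (4.1) holds. ∎

Choose one prefix set $u_p$ for each state $p$. A word $w$ of length $|w|$ is a *link* from $p$ to $p'$ if it is spelled by a walk from the node of $p$ to the node of $p'$ and

$$|\psi^C(w)-\psi^C(u_{p'})+\psi^C(u_p)|\le|w|/n^2\qquad\text{for all }C.$$

A factor of a tour is a link between the states at its ends, and links can be concatenated at a common state. All tours have the same initial state and the same final state. By (2.1), every link $w$ from the initial to the final state satisfies

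$$r^C(w)-r^C(V)\le\nu_C(w)-\theta+1/n.\tag{4.3}$$

## 5. RESTRICTION TO A SPARSE SET OF VERTICES

Inequality (4.3) concerns whole words. To use it on a short link, we must complete the link with few further entries into $C$ and with a controlled penalty. We show that this can be done when $C$ lies in a suitable sparse set.

Let $a$ be an elementary word of length at most $N$. A *random completion* of $a$ is obtained as follows. Divide the remaining letters uniformly at random into a sequence of *groups* with prescribed sizes between $N^3$ and $2N^3$. In each group $G$ choose a uniform subset $u$, and write the group as $u\,(G\setminus u)$.

Appending the completion to $a$ gives a tour. Let $p(a)$ be the most probable state after $a$ in this tour. A *conditioned completion* is a random completion conditioned on this state, an event of probability at least $2^{-K}$. Fix one such completion, and call the states at positions $0,\dots,|a|$ of the resulting tour the *states of $a$*. For a set $B$ of $N$ letters, a *$B$-state* is a state of some elementary word over $B$.

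**Lemma 4.** There is a set $B$ of $N$ letters with the following property. For nonempty $C\subseteq B$ put $r=r^C$, $\mu=\max_{v\in C}|r(v)|$ and $M_C=2r(C)+D(1+\mu)$. Then

(a) $r(C)\ge\theta-1/N+\|r\|_{B\setminus C}$;

(b) $r(w)\le M_C$ for every link $w$ between $B$-states whose letters lie in $C$;

(c) $\|r\|_B\le2M_C$.

Proof: *Frozen letters.* In a completion, a group $G$ has three states: before $u$, after $u$, and at its end. Let $\mathcal F$ consist of the sets $u'\subseteq G$ such that $u'$ is a link from the first state to the second and $G\setminus u'$ is a link from the second to the third. A letter of $G$ is *frozen* if it lies in all members of $\mathcal F$ or in none.

If $v$ is not frozen, take $u',u''\in\mathcal F$ with $v\in u'\setminus u''$. Rewriting the group as $u''(G\setminus u')$ deletes $v$, and rewriting it as $u'(G\setminus u'')$ doubles $v$. The count of any other letter of $G$ changes by at most one. Different groups can be rewritten independently.

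If $f$ letters of $G$ are frozen, then $|\mathcal F|\le2^{|G|-f}$. Since $u\in\mathcal F$, summing over the triples of states gives $\mathbb E\,2^f\le2^{3K}$. After conditioning, $\mathbb E\,2^f\le2^{4K}$, so $\mathbb Ef\le4K$. Let $\varphi_a(v)$ be the probability that $v$ is frozen in a conditioned completion of $a$, with $\varphi_a(v)=0$ for the letters of $a$. Then

$$\varphi_a(V)\le4Kn/N^3.\tag{5.1}$$

*Lists of substitute words.* Put $L=10N^{14}$. For a state $p$ and a set $Y$, consider the elementary words $a$ of length at most $N$ which contain $Y$ and have $p$ among their states. Greedily list such words with pairwise disjoint sets $a\setminus Y$, allowing repetition when $a\setminus Y$ is empty.

If the list reaches $L+1$ words, stop and call $(p,Y)$ *full*. Otherwise let $U(p,Y)$ be the union of the listed sets $a\setminus Y$. It has at most $LN$ letters, and by maximality it meets every word under consideration.

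A *trace* for $p$ is a sequence $v_1,\dots,v_K$ such that, for each $i$, the pair $(p,\{v_1,\dots,v_{i-1}\})$ is not full and its set $U$ contains $v_i$. There are at most $2^K(LN)^K$ traces in all. This way of counting is in the spirit of [12].

*Choice of $B$.* Draw $N$ letters independently and uniformly. With probability tending to 1 they are distinct and their set $B$ has the following three properties.

1. It contains no trace. Indeed, the expected number of traces in $B$ is at most $(2LN^2/n)^K$.
2. For the empty word, $\varphi_\emptyset(B)<1/2$. This follows from (5.1) and Markov's inequality.
3. Every word $a$ listed for a pair with $|Y|<K$ has $\varphi_a(B)\le4K\log n$. Indeed, there are at most $n^{3K}$ such words, and $\mathbb E\,2^{\varphi_a(B)}\le(1+4K/N^3)^N\le2$.

Fix such a $B$. Let $p$ be a state of an elementary word $a$ over $B$. Start with $Y=\emptyset$ and, while $(p,Y)$ is not full, add to $Y$ a letter of $a$ lying in $U(p,Y)$. By property 1 this ends with a full pair $(p,Y)$, where $Y\subseteq B$ and $|Y|<K$.

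*Crowded letters.* Now fix $C$ and let $Z=B\cup\{v:|r(v)|>N^{-6}\}$. Lemma 3 gives $|Z|\le L$. A letter of $B$ is *crowded* if its group contains another letter of $Z$. Rewriting the group of an uncrowded letter changes the contribution of the other letters to $r$ by at most $2N^{-3}$.

In a random completion, place the letters of $Z\setminus B$ first and then those of $B$, one at a time. Each letter of $B$ falls into an occupied group with conditional probability at most $4N^3L/n\le40/N^3$. Each such event creates at most two crowded letters. Their number $X$ therefore satisfies $\Pr(X>0)<1/2$ and $\mathbb E\,2^X\le2$. In a conditioned completion, $\mathbb EX\le K+1$.

*Proof of (a).* For the empty word the conditioning is vacuous. By property 2, some completion has no frozen or crowded letter of $B$. Delete all letters of $C$. Double each letter of $B\setminus C$ with positive $r$, and delete the other letters of $B\setminus C$. The resulting word never enters $C$. By (4.3),

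$$-r(C)+\|r\|_{B\setminus C}-2N^{-2}\le-\theta+1/n,$$

which gives (a).

*Proof of (b).* Let $w$ be a link from $p$ to $p'$, and take full pairs $(p,Y)$ and $(p',Y')$ as above. Their lists contain words $a$ and $a'$ such that $a\setminus Y$ and $a'\setminus Y'$ avoid $Z$. By property 3, some conditioned completion of $a'$ has at most $4K\log n+K+1$ frozen or crowded letters in $B$. Let $E$ consist of these letters together with $Y\cup Y'$. Then $2|E|+2\le D$.

Concatenate the part of $a$ before $p$, the link $w$, the part of $a'$ after $p'$, and this completion. Delete the letters of $C\setminus E$ from the completion. The result is a link from the initial to the final state, with the following properties.

- The only letters of $C$ outside $w$ belong to $E$, and each occurs there at most twice. Hence $\nu_C\le2|E|+1$.
- Each letter of $B\setminus C$ occurs at most twice.
- Each letter of $Z\setminus B$ occurs exactly once.
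- The letters outside $Z$ contribute at most $2N^{-5}+2N^{-2}\le1$, in absolute value, to the left side of (4.3).

Therefore

$$r(w)-r(C)-2|E|\mu-\|r\|_{B\setminus C}-1\le2|E|+1.$$

By (a), $\|r\|_{B\setminus C}\le r(C)$, and (b) follows.

*Proof of (c).* Apply (b) to the elementary word formed by the letters of $C$ with positive $r$. This gives $\|r\|_C=2r^+(C)-r(C)\le2M_C-r(C)$. Now add $\|r\|_{B\setminus C}\le r(C)$. ∎

## 6. A CHAIN OF SETS WITH CONCENTRATED PENALTIES

By Lemma 4(b), letters that a link can repeat many times carry little penalty. We use two ways of repeating letters. A random set can be repeated as a whole, apart from a small exceptional part. That part can in turn be inserted repeatedly, one letter at a time, into another random set. Put $t=m^3$.

**Lemma 5.** There are disjoint nonempty sets $S_1,\dots,S_m\subseteq B$ and subsets $T_j\subseteq S_j$ with the following properties.

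(a) For each $j$, some link between $B$-states uses each letter of $S_j\setminus T_j$ exactly $t$ times, each letter of $T_j$ at most $t$ times, and no other letter.

(b) For $i<j$ and $A\subseteq T_j$, some link between $B$-states uses each letter of $A$ exactly $t$ times, each letter of $S_i$ at most once, and no other letter.

Proof: Put $b=m^2$, $\beta=m^{18}$ and $\ell=b\beta$. The sets are constructed in order from a set $W$ of available letters. Initially $W=B$, and we shall keep $|W|\ge N/2\ge t\ell$. At each stage let $R$ be a uniform $\ell$-subset of $W$.

*Repeating $R$.* Choose $t$ disjoint $\ell$-subsets of $W$ uniformly and concatenate them. The resulting elementary word has $t+1$ states at the ends of its pieces. Some sequence $p_0,\dots,p_t$ occurs with probability at least $2^{-K(t+1)}\ge e^{-2Kt}$. Fix this sequence, independently of $R$. The family $\mathcal F_i$ of $\ell$-subsets of $W$ which are links from $p_{i-1}$ to $p_i$ has density at least $e^{-2Kt}$.

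Let $A_i\in\mathcal F_i$ minimize $g_i=|R\setminus A_i|$. Exchanging one element of $R$ changes $g_i$ by at most 1. Exposing the elements of $R$ in random order thus gives a martingale with $\ell$ increments, each at most 1 in absolute value. Azuma's inequality [1] gives

$$e^{-2Kt}\le\Pr(g_i=0)\le\exp\big(-(\mathbb Eg_i)^2/(2\ell)\big).$$

Hence $\mathbb Eg_i\le2\sqrt{Kt\ell}$. Let $T$ be the union of the symmetric differences $R\,\triangle\,A_i$, and let $S=R\cup T$. The link $A_1\cdots A_t$ satisfies (a), and $\mathbb E|T|\le4t\sqrt{Kt\ell}$.

*Inserting into $R$.* Split $R$ at random into *pools* $P_1,\dots,P_\beta$ of size $b$. Choose uniform subsets $u_i\subseteq P_i$ and consider the states of the word $u_1\cdots u_\beta$. A letter $v\in W\setminus R$ *fits* pool $i$ if some subset of $P_i\cup\{v\}$ containing $v$ is a link between the two states bounding $u_i$.

Take $v$ uniform in $W\setminus R$. Condition on $P=P_i\cup\{v\}$ and on the other pools and their subsets. Each $u\subseteq P$, put in place of $u_i$, determines two bounding states. Let $f(u)$ count the letters of $P$ that lie in no subset of $P$ linking these states. A pair of states with count $f$ arises from at most $2^{b+1-f}$ sets $u$. For uniform $u\subseteq P$ we therefore have $\mathbb E\,2^{f(u)}\le2^{2K}$, and so $\mathbb Ef(u)\le2K$.

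The pair $(v,u_i)$ is uniform among the $(b+1)2^b$ pairs with $v\notin u_i$. Thus $v$ fails to fit pool $i$ with probability

$$\frac{1}{(b+1)2^b}\sum_{u\subseteq P}f(u)\le\frac{4K}{b}.$$

*Exclude* the letters of $W\setminus R$ that fit fewer than $\beta/2$ pools. Their expected number is at most $8KN/b$.

*Completing the stage.* By Markov's inequality there is an outcome with at most $24KN/b$ excluded letters and

$$|T|\le12t\sqrt{Kt\ell}\le\beta/(2t).$$

Take its $S$ and $T$ as the next pair of sets, and remove $S$ and the excluded letters from $W$. All $m$ stages together remove at most $m(2\ell+24KN/b)\le N/2$ letters.

Finally let $i<j$. Each letter of $T_j$ fits at least $\beta/2\ge t|T_j|$ pools of stage $i$. We can therefore assign $t$ fitting pools to each letter of $A$, using no pool twice. Replacing the corresponding pieces of $u_1\cdots u_\beta$ gives the link in (b). ∎

**Lemma 6.** There are sets $B\supseteq C_1\supset\dots\supset C_m\supset C_{m+1}=\emptyset$ and $X_i\subseteq C_i\setminus C_{i+1}$ such that, with $r_i=r^{C_i}$ and $x_i=r_i(X_i)$,

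$$M_{C_i}\le\Lambda|x_i|,\qquad\text{and either}\quad x_i\ge\theta-2/m\quad\text{or}\quad x_i\le-2.$$

Proof: Let $C$ be any nonempty union of sets $S_j$, and use the notation of Lemma 4. It suffices to find a suitable $X$ inside one of these $S_j$. We can then start with the union of all $m$ sets and repeatedly remove the one that contains $X$.

If $\mu\ge\max(2,r(C))$, let $X$ consist of a letter attaining $\mu$. Then $|r(X)|\ge2$ and $M_C\le4D\mu\le\Lambda|r(X)|$.

Otherwise $\mu\le2+r(C)$. Since $r(C)\ge\theta/2$ by Lemma 4(a),

$$M_C\le(2+D)r(C)+3D\le0.9\,\Lambda\,r(C).$$

Let $S_i$ be the set of least index in $C$, and let $S_j$ be any other set in $C$. Apply Lemma 5(b) to the letters of $T_j$ with positive $r$. By Lemma 4(b) and (c),

$$t\,r^+(T_j)-2M_C\le M_C.$$

The link of Lemma 5(a) gives

$$t\,\big(r(S_j)-r^+(T_j)\big)\le M_C.$$

Hence $r(S_j)\le4M_C/t$, and

$$r(S_i)\ge r(C)-4mM_C/t\ge(1-1/m)\,r(C)\ge\theta-2/m.$$

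So $X=S_i$ has the required properties. ∎

## 7. MORE THAN ONE HALF

For $0<\delta<1$, call $J\subseteq\{1,\dots,m\}$ *$\delta$-dominant* if

$$\sum_{j\in J\setminus\{i\}}|r_i(X_j)|\le\delta|x_i|\qquad\text{for all }i\in J.$$

**Lemma 7.** (a) Every $I\subseteq\{1,\dots,m\}$ has a $\delta$-dominant subset of size at least $\delta|I|/(8\Lambda)$.

(b) If $J$ is $\delta$-dominant and $(1-\delta)|x_i|>1-\theta+1/n$ for all $i\in J$, then $|J|\le K$.

Proof: (a) Lemmas 4(c) and 6 give $\sum_j|r_i(X_j)|\le2\Lambda|x_i|$. Keep each index of $I$ independently with probability $\delta/(4\Lambda)$, and then discard the kept indices that violate the inequality. By Markov's inequality a kept index is discarded with probability at most $1/2$.

(b) For $\sigma\subseteq J$ form a tour in two parts. The first part lists

$$V\setminus C_1,\quad C_1\setminus C_2,\quad\dots,\quad C_m$$

in this order, omitting the sets $X_j$ with $j\in\sigma$. The second part lists the omitted sets in decreasing order of $j$.

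Suppose that $\sigma\ne\sigma'$ give the same state between the two parts. Exchange the second parts. Both resulting words are links from the initial to the final state, and each enters every $C_i$ at most once. Applying (4.3) to both gives

$$\Big|\sum_{j\in\sigma\setminus\sigma'}r_i(X_j)-\sum_{j\in\sigma'\setminus\sigma}r_i(X_j)\Big|\le1-\theta+1/n.$$

For $i\in\sigma\,\triangle\,\sigma'$ the left side is at least $(1-\delta)|x_i|$, a contradiction. So the $2^{|J|}$ states are distinct. ∎

**Theorem 2.** Let $\gamma=10^{-4}$ and let $n$ be sufficiently large. Every relaxation of size at most $2^{n^\gamma}$ has guarantee less than $1/2+n^{-\gamma}$.

Proof: Suppose $\theta\ge1/2+\delta$, where $\delta=n^{-\gamma}$. The assumptions of Section 4 hold. By Lemma 6, every $i$ satisfies

$$(1-\delta)|x_i|\ge\theta-\delta-2/m\ge1/2-2/m>1-\theta+1/n.$$

Lemma 7 now gives $K\ge\delta m/(8\Lambda)\ge\sqrt m$. This contradicts $K\le m^{1/15}$. ∎

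## 8. SMALLER GUARANTEES

We next show that the recursion of Section 3 is essentially necessary. The following lemma concerns labeled graphs only and is independent of the preceding sections. It resembles the lower bound for separating automata in parity games [5], but the hypotheses and the proof are different.

**Lemma 8.** Let $k\ge1$, $\tau\ge2$ and $h\ge9$ be integers. Consider a directed graph with at most $2^k$ nodes and arc labels in $\{1,\dots,h\}$. Suppose that every elementary word of length at most $\sqrt h$ is spelled by a walk, and that no walk uses its smallest label $\tau$ or more times. Then, for a number $\Delta=(\tau k)^{O(1)}$,

$$k\ge\frac12\Big\lfloor\frac{\log h}{2\log\Delta}\Big\rfloor\log\frac{\lfloor\sqrt h\rfloor}{3}.$$

Proof: Put

$$c=\tau((\tau+1)k+4),\qquad e=2k+3+\lceil\log(c+1)\rceil,\qquad\Delta=(c+1)e,$$

and let $A=\lfloor\sqrt h\rfloor$ and $H=\lfloor\log h/(2\log\Delta)\rfloor$. Take the complete $\Delta$-ary tree of height $H$. It has at most $\sqrt h/c$ internal vertices. Give each of them $A$ *clusters* of $c$ consecutive labels. Choose all clusters disjoint, with the labels of a vertex smaller than those of its descendants.

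Define a random word for each vertex of the tree. A leaf has the empty word. At an internal vertex, choose one of its clusters uniformly, and assign each label of this cluster independently and uniformly to one of $\tau$ *rounds*. List these labels as $v_1,\dots,v_c$, by rounds and increasingly within a round. The word is

$$s_0v_1s_1\cdots v_cs_c,$$

where each *slot* $s_i$ is the concatenation of independent words of $e$ children, each child having a fixed place. This word is elementary and has length at most $\sqrt h$.

Let $g_j$ be the least size of a node set $S$ such that, for some vertex of height $j$, the random word is spelled inside $S$ with probability at least $1/2$. Then $g_0=1$ and $g_H\le2^k$. It suffices to prove

$$g_j^2\ge(A/3)\,g_{j-1}^2.\tag{8.1}$$

Fix a vertex and a set $S$ attaining $g_j$. All walks below lie inside $S$.

*Rich pairs.* A pair of nodes $(p,p')$ is *rich* for a slot if the word of that slot is spelled from $p$ to $p'$ with probability at least $2^{-e}$. Let $S(p,p')$ be the set of nodes on walks from $p$ to $p'$ that use only labels of proper descendants of our vertex. If the pair is rich, then by independence one of the $e$ child words is spelled inside $S(p,p')$ with probability at least $1/2$. Hence $|S(p,p')|\ge g_{j-1}$.

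The probability that some slot is spelled between a pair which is not rich for it is at most $(c+1)2^{2k-e}\le1/8$. This holds for each choice of the cluster.

*Repeating a label.* For at least $A/3$ clusters $\alpha$, the word is spelled with conditional probability at least $1/4$. Fix such an $\alpha$. At least $1/8$ of the assignments to rounds then admit a walk in which every slot runs between a rich pair. Choose one such walk for each of these assignments. Record its node after $s_0$, and its node after each round together with the slots that follow the labels of that round.

Some sequence of $\tau+1$ nodes is shared by a fraction at least

$$2^{-(\tau+1)k-3}>(1-1/\tau)^c$$

of all assignments. If every label missed some round throughout this class, the fraction would be at most $(1-1/\tau)^c$. So there is a label $v$ which, for every round, is put in that round by some member of the class. Splice the corresponding $\tau$ pieces. We obtain a walk that uses $v$ exactly $\tau$ times, and in which labels of $\alpha$ alternate with slots running between rich pairs.

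*Two sets that identify the cluster.* Consider a stretch between consecutive occurrences of $v$. Let $(p_1,p_1')$ and $(p_2,p_2')$ be the pairs of its first and last slots. Suppose some node of $S(p_1,p_1')$ reaches some node of $S(p_2,p_2')$ by a possibly empty walk with all labels above $\alpha$. Then the whole stretch can be replaced by a walk with all labels above $\alpha$.

This cannot be done for every stretch, since $v$ would become the smallest label of a walk using it $\tau$ times. Choose a stretch where it cannot be done, and call its two sets $S_\alpha$ and $S_\alpha'$. Its first and last slots are distinct. Thus every node of $S_\alpha$ reaches every node of $S_\alpha'$ using labels in or above $\alpha$, but none reaches any using only labels above $\alpha$.

The products $S_\alpha\times S_\alpha'$ for different clusters are therefore disjoint subsets of $S\times S$. Each has at least $g_{j-1}^2$ elements, which proves (8.1). ∎

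**Theorem 3.** For $\rho\ge2$, every relaxation with guarantee at least $1/\rho$ has size

$$n^{\Omega(\log n/\log(\rho\log n))},$$

where the implied constant is absolute.

Proof: Let the size be $2^k$. Since $k\ge\log n$, we may assume that $n$ is large, $\rho\le n^\gamma$ and $k\le\log^2n$. Lemmas 3 to 7 then apply.

Lemma 7 with $\delta=1/2$ shows that at most $16\Lambda K\le m/2$ indices have $x_i\le-2$. Now put $\delta=m^{-1/4}$. Among the indices with $x_i>0$ there is a $\delta$-dominant set $J$ with $|J|\ge\sqrt m$.

We wish to apply Lemma 8 to the original nodes, because there are too many states. For this we form blocks of letters which no $\psi^C$ can tell apart. Put $h=\lfloor m^{1/3}\rfloor$. To each $K$-subset $\sigma$ of $J$ attach the last state of the word $\bigcup_{i\in\sigma}X_i$. One state is attached to at least

$$\big(|J|/(2K)\big)^K\ge(Kh)^K>K!\,(h-1)^K$$

subsets. The Erdős-Rado theorem [6] states that any family of more than $K!(h-1)^K$ sets of size $K$ has $h$ members whose pairwise intersections all coincide.

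Remove the common part from these $h$ members, and replace each remaining index $i$ by $X_i$. This gives disjoint nonempty *blocks* $y_1,\dots,y_h\subseteq B$, which we number in the order of their least indices. A state determines the number of letters read, so the blocks have equal size. By (4.1), their values under any $\psi^C$ differ by at most $\eta$.

Consider all concatenations of at most $\sqrt h$ distinct blocks, and take the nodes of their states at block boundaries. For each such node choose one of these states; it is a $B$-state. Join two of the nodes by an arc labeled $j$ if the network spells $y_j$ from the first to the second. The resulting graph has at most $2^k$ nodes and spells all elementary words of length at most $\sqrt h$. Its walks have at most $\sqrt h\le1/\delta$ arcs.

If a chosen state $p$ comes after $j$ blocks, then

$$|\psi^C(u_p)-j\,\psi^C(y_1)|\le(j+1)\eta.$$

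For a nonempty walk in the graph, the error in the definition of a link is therefore at most $(2h+2)\eta\le1/n^2$. So the walk spells a link $w$ between $B$-states.

Let the smallest block of such a walk occur $s$ times, and let $i$ be its least index. All letters of $w$ lie in $C_i$. By dominance, this block has $r_i$-value at least $(1-\delta)x_i$, and every other block has value at least $-\delta x_i$. Lemmas 4(b) and 6 give

$$s(1-\delta)x_i-x_i\le r_i(w)\le\Lambda x_i.$$

Hence $s<2\Lambda$, and Lemma 8 applies with $\lceil k\rceil$ and $\tau=\lceil2\Lambda\rceil$. Here $\log h=\Theta(\log n)$ and $\log\Delta=O(\log(\rho\log n))$. We obtain $k=\Omega(\log^2n/\log(\rho\log n))$. When the integer part $H$ in Lemma 8 is zero, the same conclusion follows from $k\ge\log n$. ∎

**Corollary.** For $\log n\le\rho\le n$, the least size of a relaxation with guarantee at least $1/\rho$ is $n^{\Theta(\log n/\log\rho)}$. Relaxations of polynomial size have guarantee $n^{-\Omega(1)}$.

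Proof: The first statement follows from Theorem 3 and from Theorem 1 with $b=\lfloor\rho/2\rfloor$. For the second, apply Theorem 3 with $\rho=\max(2,1/\theta)$. ∎

## 9. REFINEMENTS

*Paths of other lengths.* In vehicle routing a network usually accepts words of many lengths, and all of them are columns of the linear program. Suppose that it accepts all tours. Restricting it to length $n$ multiplies its size by at most $n+1$ and can only raise the bound. The lower bounds therefore apply to such networks, up to this factor in the size.

*Nearest neighbor lists.* Suppose the network may depend on the distances, but only through the $g-1$ nearest letters of each letter and the distances to them. This is the case for ng-routes with the usual neighborhoods [3].

Let $g$ divide $n$, and split $V$ into $n/g$ classes of size $g$. Put distance 0 within a class and $n^{-3}$ between all other pairs of vertices. Add the distances of Lemma 1 for a set $C$ which is a union of classes. The network is then the same for every such $C$.

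Its accepted words that are concatenations of whole classes define a relaxation on $n/g$ letters, with no more nodes. If that relaxation has guarantee $\theta'$, some $C$ gives $z/z_{HK}\le\theta'+n^{-2}$. Theorems 2 and 3 thus carry over with $n/g$ in place of $n$, up to this additive term.

*What is not covered.* The lower bounds do not apply to networks fitted to the whole distance matrix, such as those of [15] or those refined during column generation. They also do not apply when cuts are added to the linear program. They show that some device of this kind is needed if a network of polynomial size is to give a constant guarantee.

Two quantitative questions remain open. The exponent $\gamma$ has not been optimized, and we do not know whether a constant guarantee above one half requires $2^{\Omega(n)}$ nodes. For a constant guarantee of at most one half, our upper and lower bounds differ by a factor $\log\log n$ in the exponent.
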